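# A Short Proof of Almost Sure Convergence for the At Once Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for the At Once Reference Governor (AORG) of Hosseinzadeh, Kolmanovsky, Baruah and Sinopoli. The setting is a stable linear system in a fixed operating mode, with Gaussian white noise and closed convex constraint sets. It is shown that an admissibly initialized AORG almost surely reaches any constant, strictly steady-state admissible reference, and does so in finite time. The proof combines Kolmogorov's zero–one law with one comparison of objective values. It needs no ergodic theory, finite determination or observability, and the noise covariance may be singular. The accompanying constraint-handling property is also examined. It holds conditionally on each planned interval, but a scalar example shows that the expectation constraint can fail in closed loop.

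**Key words:** Reference Governor, Constrained Control, Stochastic Systems, Finite-Time Convergence.

## 1 Introduction

A Reference Governor (RG) protects a prestabilized system by replacing the desired reference with an Auxiliary Reference (AR) [2]. A basic requirement is that the AR should converge to the desired reference whenever the latter is constant and admissible. For a scalar gain and bounded disturbances, this has a classical proof; see [3] and [4, Proposition 5]. The AR is monotone and hence convergent, so the state settles. The constraint margin then permits a step of fixed size, which is a contradiction unless the target has been reached.

Under Gaussian noise the state does not settle, and the governor may become infeasible. A chance-constrained RG was introduced in [5] and shown to converge in probability. Almost sure finite-time convergence was obtained in [6] for a related scheme, by an ergodic argument. That result assumes a nonsingular stationary covariance, and the scheme imposes a minimum step on the AR.

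The At Once Reference Governor (AORG) of [1] is the basis of a fault-tolerant control scheme. It plans the AR over a whole interval, with one gain per component and time instant, and it has no minimum step. Its convergence theorem [1, Theorem 9] is the subject of this paper. The proof in [1] first shows that the admissible set is finitely determined (Lemma 6 there). It then proves eventual feasibility (Theorem 8 there), using the ergodic theorem through [5]. Finally, it argues that the AR always moves again.

The last step leaves two points open. A monotone sequence can move infinitely often and still stop short of its target. Moreover, the AORG maximizes a sum of gains, so a component that is near its target can collect a large reward while hardly moving.

This paper retains the classical outline and supplies two ingredients. First, the zero–one law shows that the response to the noise is arbitrarily small on infinitely many intervals, regardless of what the governor does. Second, the optimal plan is compared with a constant plan built from the *limit* of the AR, which settles both points at once.

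The contributions are: 1) a short, self-contained proof of [1, Theorem 9], with asymptotic convergence strengthened to almost sure finite-time convergence; 2) a proof of [1, Theorem 8] from the same two lemmas; and 3) an example showing that the constraint-handling statement [1, Theorem 7] does not hold as an unconditional closed-loop statement, together with a conditional version that does. The detection and reconfiguration results of [1] do not enter the convergence theorem and are not treated.

Section 2 describes the system. Section 3 recalls the AORG and proves convergence. Section 4 discusses constraint handling, and Section 5 gives concluding remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathcal B_\epsilon$ for the open ball of radius $\epsilon$ about the origin. The symbols $\oplus$ and $\sim$ stand for the Minkowski sum and the Pontryagin difference. The $j$th component of a vector $v$ is $v_j$.

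## 2 Problem Statement

As in [1, Section 3], we fix one operating mode and consider the system

$$
x(t+1)=Ax(t)+Bv(t)+\omega(t), \tag{1}
$$

where $x(t)\in\mathbb R^n$ is the state, $v(t)\in\mathbb R^m$ is the AR, and $A$ is strictly Schur. The $\omega(t)$ are independent with distribution $\mathcal N(0,H_\omega)$, where $H_\omega$ may be singular. The initial values $x(0)$ and $v(-1)$ are given. The constrained outputs are

$$
z_1(t)=L_xx(t)+L_vv(t)+\zeta(t),\qquad z_2(t)=F_xx(t)+F_vv(t)+\varsigma(t),
$$

where $\zeta$ and $\varsigma$ are zero-mean Gaussian white noises independent of $\omega$. The governor is designed for the constraints

$$
\mathbb E[z_1(t)]\in\mathcal Z_1,\qquad \mathbb P(z_2(t)\in\mathcal Z_2)\ge\beta. \tag{2}
$$

We assume only that $\mathcal Z_1$ and $\mathcal Z_2$ are closed and convex. The compactness and observability assumptions of [1] will not be needed.

Let $\mathcal P_\beta(k)$ be a confidence ellipsoid that contains the $k$-step prediction error of $z_2$ with probability at least $\beta$. Put $\mathcal Z_2(k)=\mathcal Z_2\sim\mathcal P_\beta(k)$ and $S=(I_n-A)^{-1}B$, so that $Sw$ is the equilibrium for a constant reference $w$. For a fixed $\epsilon>0$, the set of strictly steady-state admissible references is

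$$
\mathcal V=\Big\{w:\ (L_xS+L_v)w\oplus\mathcal B_\epsilon\subset\mathcal Z_1,\ \ (F_xS+F_v)w\oplus\mathcal B_\epsilon\subset\bigcap_{k\ge0}\mathcal Z_2(k)\Big\}. \tag{3}
$$

This set is closed and convex, being an intersection of affine preimages of $\mathcal Z_1$ and $\mathcal Z_2$.

**Problem 1.** Show that the AR generated by the AORG converges to the desired reference $r(t)$ when $r(t)$ is a constant in $\mathcal V$.

## 3 At Once Reference Governor

### 3.1 Formulation

This subsection recalls the scheme of [1].

#### 3.1.1 The Admissible Set

Fix a horizon $T\ge1$. A *plan* is a sequence $v^{(0)},\dots,v^{(T)}$ of references. Let $\hat z_1(k)$ and $\hat z_2(k)$ be the noise-free outputs obtained by starting from $x$, applying the plan, and then holding $v^{(T)}$. The set $\tilde O_\infty$ consists of all $(x,v^{(0)},\dots,v^{(T)})$ such that $v^{(T)}\in\mathcal V$ and

$$
\begin{aligned}
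\hat z_1(k)&\in\mathcal Z_1 &&\text{for } k\ge0,\\
\hat z_2(k)&\in\mathcal Z_2(k) &&\text{for } 0\le k\le T,\\
\hat z_2(T+k)&\in\mathcal Z_2(k) &&\text{for } k\ge0.
\end{aligned} \tag{4}
$$

This is the closed set produced by the recursion (15)–(17) of [1].

#### 3.1.2 Determination of the AR

The optimization problem at time $t$ is

$$
\begin{aligned}
\max_{\kappa_j^i\in[0,1]}\quad&\sum_{i=0}^T\sum_{j=1}^m\kappa_j^i\\
\text{s.t.}\quad& v_j^{(i)}=v_j^{(i-1)}+\kappa_j^i\big(r_j(t+i)-v_j^{(i-1)}\big)\quad\text{for all } i,j,\\
&(x(t),v^{(0)},\dots,v^{(T)})\in\tilde O_\infty,
\end{aligned} \tag{5}
$$

where $v^{(-1)}=v(t-1)$. The feasible gains form a compact set, so a maximizer exists whenever (5) is feasible. Any maximizer may be used.

#### 3.1.3 Infeasibility Handling

The governor acts at *decision times*, the first of which is $0$. At a decision time $t$, it tests whether

$$
(x(t),v(t-1))\in\mathrm{Proj}_{(x,v^{(0)})}\tilde O_\infty. \tag{6}
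$$

If (6) holds and (5) is feasible, we call $t$ an *update time*. The optimal plan is then applied on $[t,t+T]$, and the next decision time is $t+T+1$. Otherwise, $v(t)=v(t-1)$ and the next decision time is $t+1$.

Two conventions are made explicit here. A failed test is repeated at the next instant, where the shifted interval of [1] begins. Also, [1] does not specify an action when (6) holds but (5) is infeasible; the AR is then held, as in [6].

**Assumption 2.** Either $0$ is an update time, or $v(-1)\in\mathcal V$.

The first alternative is the initialization used in [1]. Since every applied plan ends in $\mathcal V$, Assumption 2 gives

$$
v(t-1)\in\mathcal V\quad\text{at every decision time } t>0. \tag{7}
$$

### 3.2 Preliminaries

Two lemmas are needed. The first is the standard margin property; compare [6, Lemma 1].

**Lemma 3.** *There exists $\delta>0$ such that $(x,w,\dots,w)\in\tilde O_\infty$ whenever $w\in\mathcal V$ and $\|x-Sw\|<\delta$.*

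**Proof.** Since $A$ is strictly Schur, there is $c>0$ with $\|L_xA^k\|\le c$ and $\|F_xA^k\|\le c$ for all $k\ge0$. Take $\delta=\epsilon/c$. Under the constant reference $w$, the predicted state is $Sw+A^k(x-Sw)$. Thus, each predicted output differs from its steady-state value by less than $\epsilon$, and (3) implies (4). ∎

The second lemma replaces the ergodic argument. It uses Kolmogorov's zero–one law [8, Section 2.5]: if $\omega(0),\omega(1),\dots$ are independent, then an event that is determined by $\omega(N),\omega(N+1),\dots$ for every $N$ has probability $0$ or $1$.

**Lemma 4.** *Almost surely, the following holds. If $v(t)$ converges to some $\bar v$, then $x(t_l)\to S\bar v$ along a sequence of decision times $t_l\to\infty$.*

**Proof.** Consider the response to the noise alone,

$$
e(t)=\sum_{s=0}^{t-1}A^{t-1-s}\omega(s).
$$

Let $E(t)$ be the stacked vector $(e(t),\dots,e(t+T))$, and let $\Lambda=\liminf_{t\to\infty}\|E(t)\|$.

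The vector $E(t)$ is centered Gaussian. Its covariance is bounded uniformly in $t$, because $A$ is strictly Schur. Hence it has the distribution of $R_tg$, where $g$ is a standard Gaussian vector and $\|R_t\|\le\sigma$ for a constant $\sigma>0$. For any $\eta>0$, it follows that

$$
\mathbb P(\|E(t)\|\le\eta)\ge p:=\mathbb P(\|g\|\le\eta/\sigma)>0\quad\text{for all } t,
$$

and therefore

$$
\mathbb P(\Lambda\le\eta)\ge\lim_{N\to\infty}\mathbb P\Big(\bigcup_{t\ge N}\{\|E(t)\|\le\eta\}\Big)\ge p.
$$

Since $A^t\to0$, changing finitely many $\omega(s)$ does not change $\Lambda$. The zero–one law gives $\mathbb P(\Lambda\le\eta)=1$ for every $\eta>0$. Thus $\Lambda=0$ almost surely.

Fix a realization with $\Lambda=0$. Any $T+1$ consecutive instants contain a decision time, so $e(t_l)\to0$ along some decision times $t_l\to\infty$. If $v(t)\to\bar v$, then $d(t)=x(t)-e(t)-S\bar v$ satisfies

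$$
d(t+1)=Ad(t)+B(v(t)-\bar v).
$$

This is a stable linear system with a vanishing input, so $d(t)\to0$. Hence $x(t_l)\to S\bar v$. ∎

### 3.3 Properties

From here on, the arguments of this section are deterministic. We fix a noise realization for which Lemma 4 holds. The first theorem contains [1, Theorem 8].

**Theorem 5.** *Let Assumption 2 hold, and let the desired reference be arbitrary. Almost surely, there are infinitely many update times. In particular, after any failure of the test (6), the test is eventually passed with the held AR.*

**Proof.** Suppose there are finitely many update times. Then $v(t)$ is eventually equal to a constant $\bar v$, which lies in $\mathcal V$ by (7). By Lemmas 3 and 4, $(x(t_l),\bar v,\dots,\bar v)\in\tilde O_\infty$ for all large $l$. Thus (6) holds at $t_l$, and zero gains are feasible in (5). Every such $t_l$ is an update time, a contradiction. ∎

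The next theorem is the main result. Its proof does not use Theorem 5, and the case $t_0=0$ contains [1, Theorem 9].

**Theorem 6.** *Let Assumption 2 hold, and suppose that $r(t)=r\in\mathcal V$ for all $t\ge t_0$. Then, almost surely, $v(t)=r$ for all sufficiently large $t$.*

**Proof.** For $t\ge t_0$, each $v_j(t)$ lies between $v_j(t-1)$ and $r_j$. Hence $v(t)$ converges to some $\bar v$, and $\bar v_j$ also lies between $v_j(t-1)$ and $r_j$. Take $t_l$ from Lemma 4. Since $\mathcal V$ is closed, (7) gives $\bar v\in\mathcal V$.

Choose $\lambda\in(0,1)$ with $\lambda\|S(r-\bar v)\|<\delta$, and put

$$
w=\bar v+\lambda(r-\bar v).
$$

By convexity, $w\in\mathcal V$. Since $x(t_l)\to S\bar v$, for all large $l$ we have

$$
\|x(t_l)-Sv(t_l-1)\|<\delta\quad\text{and}\quad\|x(t_l)-Sw\|<\delta.
$$

By Lemma 3, the test (6) is passed at $t_l$, and $(x(t_l),w,\dots,w)\in\tilde O_\infty$.

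Let $J=\{j:\bar v_j=r_j\}$ and $q=|J|$. The constant plan $(w,\dots,w)$ is generated at time $t_l$ by the following gains. For $j\in J$, take $\kappa_j^0=\dots=\kappa_j^T=1$. For $j\notin J$, take

$$
\kappa_j^0=1-(1-\lambda)\frac{r_j-\bar v_j}{r_j-v_j(t_l-1)}\in[\lambda,1],\qquad \kappa_j^1=\dots=\kappa_j^T=0.
$$

Therefore $t_l$ is an update time, and the optimal value $M_l$ of (5) satisfies

$$
M_l\ge(T+1)q+\lambda(m-q). \tag{8}
$$

On the other hand, for $j\notin J$, the gain actually applied at a time $s\ge t_0$ is

$$
\frac{v_j(s)-v_j(s-1)}{r_j-v_j(s-1)}.
$$

This tends to $0$, because the numerator tends to $0$ and the denominator tends to $r_j-\bar v_j\ne0$. The gains with $j\in J$ are at most $1$, so

$$
\limsup_{l\to\infty}M_l\le(T+1)q. \tag{9}
$$

Comparing (8) and (9) gives $q=m$. Then (8) reads $M_l\ge(T+1)m$, so all the optimal gains equal $1$ for large $l$. Thus $v(t_l)=r$, and the AR stays at $r$ from then on. ∎

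**Remark 7.** The proof compares the optimum with one explicit feasible point. It does not require (5) to be convex. The argument in [1] appeals to such convexity, although the plan involves products of gains.

## 4 Constraint Handling

Theorem 7 of [1] states that (2) holds at all times. The calculation given there is valid for a reference sequence that is fixed in advance, and it yields the following statement. Here the desired reference is deterministic, ties in (5) are broken by a fixed measurable rule, and $\mathcal H_t$ is the $\sigma$-field generated by $\omega(0),\dots,\omega(t-1)$.

**Proposition 8.** *On the event that $t$ is an update time, for $k=0,\dots,T$,*

$$
\mathbb E[z_1(t+k)\mid\mathcal H_t]\in\mathcal Z_1,\qquad \mathbb P(z_2(t+k)\in\mathcal Z_2\mid\mathcal H_t)\ge\beta.
$$

**Proof.** The state $x(t)$ and the applied plan are $\mathcal H_t$-measurable. By linearity, each output equals its noise-free prediction plus a zero-mean error independent of $\mathcal H_t$. For $z_2$, this error lies in $\mathcal P_\beta(k)$ with probability at least $\beta$. By (4), $\hat z_1(k)\in\mathcal Z_1$ and $\hat z_2(k)\oplus\mathcal P_\beta(k)\subset\mathcal Z_2$, which gives both claims. ∎

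The decision to hold the AR depends on noise that arrives after the plan was made, so this calculation does not extend to holding periods. The distinction between predicted and closed-loop constraint satisfaction is known in stochastic predictive control [7]. The next example shows that it matters for the AORG.

**Example 9.** Let $n=m=T=1$, $A=0$, $B=1$, $x(0)=v(-1)=0$, $r=10$, $\epsilon=1$ and $\beta=0.95$. Let all noises have unit variance, and take

$$
z_1=v-x+\zeta,\quad \mathcal Z_1=[-3,1],\qquad z_2=x+\varsigma,\quad \mathcal Z_2=[-20,20].
$$

All standing assumptions of [1] hold. The exact confidence intervals satisfy $\mathcal P_\beta(k)\subset[-3,3]$, so $[-16,16]\subset\mathcal V$. For arguments in $[-16,16]$, membership in $\tilde O_\infty$ reduces to

$$
v^{(0)}-x\in[-3,1],\qquad v^{(1)}-v^{(0)}\in[-3,1].
$$

Consider a decision time with state $x$ and previous AR $a\in\{0,2\}$. The test (6) is passed exactly when $a-x\in[-3,1]$. In that case, the objective of (5) is

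$$
\frac{v^{(0)}-a}{10-a}+\frac{v^{(1)}-v^{(0)}}{10-v^{(0)}}\ \le\ \frac{v^{(0)}-a}{10-a}+\frac{1}{10-v^{(0)}}.
$$

The right-hand side is increasing in $v^{(0)}$, and $v^{(0)}\le x+1\le6$. Hence the unique optimal plan is $(x+1,x+2)$.

It follows that $v(0)=1$ and $v(1)=2$. At the decision time $t=2$, the quantity $g=v(1)-x(2)=-\omega(1)$ is standard Gaussian. If $g\in[-3,1]$, the governor updates and $v(2)-x(2)=1$. Otherwise, it holds the AR and $v(2)-x(2)=g$. Writing $\varphi$ for the standard Gaussian density and $Q$ for its upper tail probability, we obtain

$$
\mathbb E[z_1(2)]=1+\big(\varphi(1)-Q(1)\big)-\big(\varphi(3)+Q(3)\big)\approx1.0775.
$$

Thus $\mathbb E[z_1(2)]\notin\mathcal Z_1$, and (2) fails in closed loop. Neither convention of Subsection 3.1.3 plays a role in this calculation.

Theorems 5 and 6 are unaffected, since their proofs do not use (2).

## 5 Conclusion

This paper proved that, for a stable linear system with Gaussian white noise and closed convex constraint sets, an admissibly initialized AORG almost surely reaches a constant, strictly steady-state admissible reference in finite time. The zero–one law brings the state close to the limiting equilibrium at infinitely many decision times. A comparison with one constant plan then forces the AR to equal the desired reference. The same two lemmas give eventual feasibility. The constraints were shown to hold conditionally on each planned interval, while an unconditional closed-loop guarantee would require further assumptions or a modified scheme.
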